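# Exponentially slow recall of mixed states on a neural network with structural learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We studied the convergence time of the associative memory model of Kimoto and Okada, which stores groups of $s$ random patterns of firing rate $f$ with cross-correlation strength $b$. In the limit of many neurons and vanishing loading rate, the synchronous dynamics settles within $s+2$ steps if $b=1$. For every fixed $b\in[0,1)$ and $f\in(0,1/2]$, we proved that the longest time, over constant thresholds and initial states, is at least exponential in $s$. It is $2^{\Theta(s)}$ when $f$ is rational. At $f=1/2$, transients of length $\Omega(2^{s/4}/s^2)$ occur at every threshold in an interval that does not depend on $s$. For fixed $b\in(0,1)$, large $s$ and $f\le 1/(2s)$, we constructed a threshold and an initial state for which the network stays near a $k$-out-of-$s$ mixed state for exponentially many steps and later recalls the OR mixed state. These transients persist in large finite networks at a sufficiently small positive loading rate.

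## I. Introduction

A network that learns patterns by a Hebbian rule also acquires equilibrium states that overlap with several patterns at once. Amit, Gutfreund and Sompolinsky described such *mixed states* in the Hopfield model [1], and Gayrard constructed a family of them rigorously [2]. Parga and Rolls proposed using them for recognition [3]. They coupled the $s$ views of an object by cross-correlation terms, so that a view can lead the network to a mixed state representing the object. Elliffe et al. simulated a sparse version of this model [4].

Kimoto and Okada analyzed the mixed states $\gamma^{(s,k)}$, in which a neuron fires if it fires in at least $k$ of the $s$ patterns. They did so first for the covariance rule [5] and then for *structural learning*, with cross-correlation strength $b$ [6]. They found that, at the sparse limit, the capacities of the memory patterns and of the OR mixed state $\gamma^{(s,1)}$ diverge, and that these states can coexist at one threshold. These results concern equilibrium states. For recognition one would like to strengthen them by a guarantee that the network settles quickly from any cue, say in a time polynomial in $s$.

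Known results on convergence time do not decide whether this is possible. Komlós and Paturi proved that, with unbiased patterns at low loading, the dynamics started near a memory pattern converges in $O(\log\log N)$ steps, where $N$ is the number of neurons [7]. Callegaris and Kabashima followed trajectories toward mixed states of correlated patterns by dynamical mean-field theory [8]. Symmetric threshold networks can need a time exponential in $N$ [9,10], and $k$-means has a similar worst case [11]. In these slow examples, however, the couplings or data are designed for the purpose. In the present model, random patterns and the learning rule determine the couplings. We know of no earlier lower bound that is superpolynomial in the number of patterns for such a model, even at $b=0$.

We prove the following for the dynamics in the limit of many neurons and vanishing loading rate.

1. The desired guarantee holds at $b=1$, where the memory patterns cease to be equilibrium states. It also holds for all $b\in[0,1]$ if the cue is a memory pattern or a state $\gamma^{(s,k)}$ (Theorem 1).
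2. It fails for every fixed $b\in[0,1)$ and $f\le1/2$: some cues and thresholds need exponential time (Theorem 3). For rational $f$ this is optimal up to the constant in the exponent. At $f=1/2$, any threshold in a fixed interval will do (Theorem 2).
3. For fixed $b\in(0,1)$, large $s$, $f\le1/(2s)$ and a suitable threshold, an exponentially long plateau can end in the recall of the OR mixed state (Theorem 4).

Theorem 5 carries the slow trajectories over to finite networks with weak cross-talk noise.

The overlaps of one state supply the weights that define the next state. We construct a threshold function whose overlaps reproduce its own weights, except that four weights move by one unit. The step function removes the small errors at each step, so the state acts as a counter.

Several tools are borrowed. Grouping neurons by type is the sublattice method [12], and the energy argument is standard [13]. Letting one set of patterns break the ties left by another is the structure of the asymmetric mixed states in [1,2]. Our treatment of cross-talk follows the union-bound approach of [7,14].

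## II. Model

The network of Ref. [6] has $N$ neurons with states $0$ and $1$, updated synchronously by

$$x_i^{t+1}=\Theta\Big(\sum_{j\ne i}J_{ij}x_j^t+h\Big).\tag{1}$$

Here $\Theta(u)=1$ for $u\ge0$ and $\Theta(u)=0$ otherwise. It stores $P=\alpha N$ groups of $s$ patterns, whose components are independent and equal $1$ with probability $f$. The couplings are

$$J_{ij}=\frac1{Nf(1-f)}\sum_{\mu=1}^P\sum_{\nu,\nu'=1}^s(\eta_i^{\mu\nu}-f)B_{\nu\nu'}(\eta_j^{\mu\nu'}-f),\tag{2}$$

with $B_{\nu\nu}=1$ and $B_{\nu\nu'}=b$ for $\nu\neq\nu'$. We assume $s\ge2$, $0<f\le1/2$ and $0\le b\le1$. The threshold $h$ is constant, except in Sec. III F, where we also let it control the firing rate.

The *type* of neuron $i$ is the set $A=\{\nu:\eta_i^{1,\nu}=1\}$. It has probability $p(A)=f^{|A|}(1-f)^{s-|A|}$. A *state* is a family $\Phi$ of types, meaning that exactly the neurons of those types fire. Its firing rate is $p(\Phi)$. The first memory pattern is $\{A:1\in A\}$, and $\gamma^{(s,k)}=\{A:|A|\ge k\}$.

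The overlap of $\Phi$ with pattern $\nu$ is

$$m_\nu=\sum_{A\in\Phi}\frac{p(A)(1_A(\nu)-f)}{f(1-f)}
=\mathrm{Prob}[A\cup\{\nu\}\in\Phi]-\mathrm{Prob}[A\setminus\{\nu\}\in\Phi].\tag{3}$$

All overlaps of $\gamma^{(s,k)}$ equal $m^{(s,k)}=\binom{s-1}{k-1}f^{k-1}(1-f)^{s-k}$. For $\Phi\subseteq\gamma^{(s,k)}$, the overlap with the mixed state defined in [6] is $M^{(s,k)}=p(\Phi)/p(\gamma^{(s,k)})$.

Without cross-talk, the internal potential of type $A$ is

$$u_\Phi(A)=\sum_{\nu,\nu'}(1_A(\nu)-f)B_{\nu\nu'}m_{\nu'}=\sum_{A'\in\Phi}\frac{p(A')K(A,A')}{f(1-f)},\tag{4}$$

where

$$K(A,A')=(1-b)\big(|A\cap A'|-f|A|-f|A'|+sf^2\big)+b(|A|-sf)(|A'|-sf).\tag{5}$$

Both $|K|$ and $|u_\Phi|$ are at most $s^2$. The limiting dynamics is

$$\Phi^{t+1}=F(\Phi^t),\qquad F(\Phi)=\{A:u_\Phi(A)+h\ge0\},\tag{6}$$

and the *convergence time* is $T=\min\{t:\Phi^{t+1}=\Phi^t\}$. Sections III A–E concern Eq. (6), and Sec. III F relates it to Eq. (1). The letter $c$ without a subscript denotes a positive absolute constant.

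## III. Results

### A. Upper bounds

We first establish the cases in which recall is fast, together with a general limit on how slow it can be.

**Theorem 1.** *For every threshold $h$, the following hold.*

*(i) If $b=1$, then $T\le s+2$ from every initial state.*

*(ii) If $\Phi^0$ is a memory pattern or a state $\gamma^{(s,k)}$, then $T\le2(s+1)^2$.*

*(iii) If $b<1$ and $f$ is rational with denominator $q$, then $T\le1+4s^2q^{2s}/(1-b)$ from every initial state.*

*Proof.* (i) Put $\bar m=\sum_\nu m_\nu$, so that $u(A)=(|A|-sf)\bar m$. When $\bar m$ increases, types with $|A|>sf$ can only switch on, and types with $|A|<sf$ can only switch off. Thus $\bar m^{t+1}$ is a nondecreasing function of $\bar m^t$, and the sequence $\bar m^t$ is monotone. From $t=1$ on, types of equal size behave alike, and each of the $s+1$ sizes switches at most once.

(iii) Let $H(\Phi)=-\frac12f(1-f)\,m^{\mathsf T}Bm-h\,p(\Phi)$, and let $\Phi'=F(\Phi)$ have overlaps $m'$. Then

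$$H(\Phi)-H(\Phi')=\sum_Ap(A)(1_{\Phi'}(A)-1_\Phi(A))(u_\Phi(A)+h)+\tfrac12f(1-f)(m'-m)^{\mathsf T}B(m'-m).$$

The first sum is nonnegative, and $B\succeq(1-b)I$. By Eq. (3), every overlap is a multiple of $q^{1-s}$. A step with $m'\neq m$ therefore lowers $H$ by at least $(1-b)q^{-2s}/2$. If $m'=m$, then $\Phi'$ is an equilibrium state. Finally, if $|h|>s^2$ then $T\le1$, and otherwise the range of $H$ is at most $2s^2$.

(ii) By (i) we may assume $b<1$. The energy identity holds for all $f$ and shows that $\Phi^0,\dots,\Phi^T$ are distinct. After relabeling, these states are invariant under permutations of $\{2,\dots,s\}$. Each is specified by one cutoff on $|A\setminus\{1\}|$ for each value of $1_A(1)$, and by a common direction of the inequality. There are at most $2(s+1)^2$ such states. ∎

At $b=1$, membership in $F(\Phi)$ depends only on the size of a type, so no memory pattern is an equilibrium state.

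### B. A threshold function that counts

Let $n\ge31$ be odd, and put

$$Q=2^n,\qquad D=\sqrt{2Q},\qquad L=2n+3.$$

Take independent uniform variables $c_1,\dots,c_L$. The first $2n$ are the binary digits of two integers $U,U'\in\{0,\dots,Q-1\}$. The next two are signs $\epsilon_1,\epsilon_2$. The last takes the values $1,2,3,4$, and for these values we set, respectively,

$$\xi_t=t+D+\tfrac12,\qquad t-D-\tfrac12,\qquad -t+\tfrac12,\qquad -t-\tfrac12 .$$

For integers $r_1,r_2\ge0$ with $r_1+r_2\le Q/2-2D-1$, define

$$X_t=\xi_t+r_1\epsilon_1+r_2\epsilon_2,\qquad \ell_t=Q/2-1+X_t-U-U',\qquad \psi_t=\Theta(\ell_t).\tag{7}$$

Then $\ell_t\in\mathbb Z+\frac12$, $|\ell_{t+1}-\ell_t|=1$ and $\mathrm E\ell_t=-Q/2$. The next lemma says that the conditional means of $\psi_t$ are, up to scale and small errors, those of $\ell_{t+1}$.

**Lemma 1.** *Let $0\le t\le D/2$.*

*(a) $\mathrm E\psi_t=\frac18+\big(t^2+r_1^2+r_2^2+D(D+1)/2\big)/(2Q^2)$.*

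*(b) For each $a$,*

$$2Q\big(\mathrm E[\psi_t|c_a]-\mathrm E\psi_t\big)=\mathrm E[\ell_{t+1}|c_a]-\mathrm E\ell_{t+1}+e_{t,a},\qquad |e_{t,a}|\le12(t+1)/D.$$

*(c) If $r_1=r_2=0$, then, given $c_L$, the variable $\ell_t$ takes each value in $(\mathbb Z+\frac12)\cap[-Q/4,Q/4]$ with probability at least $1/(8Q)$.*

*Proof.* We have $|\xi_t|\le2D$, so $y_t=Q/2+X_t-\frac12$ is an integer in $[0,Q-1]$. The event $\psi_t=1$ is $U+U'<y_t$, which holds for $y_t(y_t+1)/2$ pairs. Hence

$$2Q\,\mathrm E[\psi_t|X_t]=\frac Q4-\frac1{4Q}+X_t+\frac{X_t^2}{Q}.\tag{8}$$

Since $\mathrm E\xi_t=0$ and $\mathrm E\xi_t^2=t^2+D(D+1)/2+\frac14$, this gives (a). It also gives (b) for the two signs, with no error.

Given $c_L$, the mean of Eq. (8) is $\xi_t+\xi_t^2/Q$ plus a constant. Because $D^2=2Q$, the term $\xi_t^2/Q$ is within $6(t+1)/D$ of $2$ when $c_L=1,2$, and within the same distance of $0$ when $c_L=3,4$. In all four cases,

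$$|\xi_t+\xi_t^2/Q-(\xi_{t+1}+1)|\le6(t+1)/D.$$

Subtracting the mean proves (b) for $c_L$.

Next let $c_a$ be the digit of $U$ with place value $2^i$. The digits of $U'$ are treated in the same way. Put $\chi(U)=(-1)^{c_a}$ and

$$S(y)=\sum_{U<y}\chi(U)=\mathrm{dist}(y,2^{i+1}\mathbb Z),\qquad \Delta(y)=\sum_{U<y}\chi(U)(y-U)=\sum_{z=0}^yS(z).$$

The left side of (b) is $2\chi\,\mathrm E\Delta(y_t)/Q$, and the main term on the right is $2^{i-1}\chi$. Since $S(Q-z)=S(z)$,

$$\Delta(y)+\Delta(Q-1-y)=\sum_{z=0}^QS(z)=2^{i-1}Q.$$

The variables $y_0$ and $Q-1-y_0$ have the same law, so $\mathrm E\Delta(y_0)=2^{i-2}Q$. The error is therefore zero at $t=0$.

Now fix the signs and advance the time by one. Two of the four values of $y$ rise by one and two fall by one. The four changes of $\Delta$ are values of $S$, two with each sign, at points within $2D$ of $Q/2+r_1\epsilon_1+r_2\epsilon_2$. Since $S$ is $1$-Lipschitz, their mean has absolute value at most $2D$. The error at time $t$ is thus at most $4Dt/Q=8t/D$.

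For (c), the required value of $U+U'$ lies in $[Q/8,Q-1]$, and each such value is attained by at least $Q/8$ pairs. ∎

Since $\ell_{t+1}$ is a sum of functions of single variables, summing (b) gives

$$2Q\sum_a\big(\mathrm E[\psi_t|c_a]-\mathrm E\psi_t\big)=\ell_{t+1}+\frac Q2+e_t,\qquad |e_t|\le\frac{12L(t+1)}D.\tag{9}$$

### C. Unbiased patterns

When $f=1/2$, the patterns themselves can serve as the digits, and $r_1,r_2$ adapt the counter to a given threshold.

**Theorem 2.** *Let $f=1/2$. Fix $b\in[0,1)$ and any $h$ with $\frac14<|h|/(1-b)<\frac9{32}$. For all sufficiently large $s$, some initial state has*

$$T\ge\frac{(1-b)\,2^{s/4}}{400s^2}.$$

*Proof.* Complementing a state changes the sign of its potential. Our trajectory will have no ties $u+h=0$, so we may assume that $h_0=h/(1-b)$ is positive.

Let $n$ be the largest odd integer with $2n+6\le s$. Put

$$V=(\tfrac94-8h_0)Q^2-\tfrac12D(D+1),\qquad r_1=\lfloor\sqrt V\rfloor,\qquad r_2=\Big\lfloor\sqrt{V-r_1^2}\Big\rfloor .$$

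As $0<\frac94-8h_0<\frac14$, these values are admissible for large $s$, and $|r_1^2+r_2^2-V|\le2\sqrt Q+1$. We consider $t<t_1=\lfloor(1-b)D/(100s^2)\rfloor$. All terms $o(1)$ below are uniform in this range.

Assign one pattern to each of $c_1,\dots,c_{L-1}$, with presence in a type meaning digit $1$ or sign $+1$. Assign a set $G$ of four further patterns to the values of $c_L$. A type with $|A\cap G|=1$ determines all the $c_a$, and we call it a *core* type. Let $\Phi_t$ consist of the types with $|A\cap G|\ge2$ and the core types with $\psi_t=1$.

By Eq. (3), the unassigned patterns have overlap zero, and

$$
\begin{aligned}
m_\nu\,(1_A(\nu)-\tfrac12)&=\tfrac14\big(\mathrm E[\psi_t|c_a]-\mathrm E\psi_t\big)&&(\nu\text{ assigned to }c_a,\ a<L),\\
m_\nu&=\tfrac38-\tfrac14\mathrm E\psi_t+\tfrac14\big(\mathrm E[\psi_t|c_L=\nu]-\mathrm E\psi_t\big)&&(\nu\in G).
\end{aligned}\tag{10}
$$

Let $u^0$ be the potential of $\Phi_t$ computed with $b=0$. On core types, Eqs. (9), (10) and Lemma 1(a) give

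$$8Q(u^0+h_0)=\ell_{t+1}+e_t+\frac{t^2+r_1^2+r_2^2-V}{Q}=\ell_{t+1}+o(1).$$

Since $|\ell_{t+1}|\le2Q$, we have $|u^0+h_0|\le\frac14+o(1)$ there. Also $\mathrm E\psi_t=\frac54-4h_0+o(1)<\frac14$, so each pattern of $G$ has overlap at least $\frac5{16}-o(1)$. Adding patterns of $G$ to a core type therefore makes $u^0+h_0\ge\frac1{16}-o(1)$. Removing its one pattern of $G$ makes $u^0+h_0\le-\frac1{16}+o(1)$. Thus $u^0+h_0$ is positive exactly on $\Phi_{t+1}$, and

$$8Q|u^0+h_0|\ge\tfrac12-o(1)\quad\text{on all types}.\tag{11}$$

For general $b$,

$$u+h=(1-b)(u^0+h_0)+b(|A|-s/2)\sum_\nu m_\nu .$$

We make the last term small by reversing some patterns, that is, by exchanging their presence and absence in the definition of every $\Phi_t$. At $f=1/2$ this changes the signs of their overlaps and preserves the conclusions about $u^0$.

By Eq. (10) and Lemma 1(b), up to an error of at most $24(t+1)/D$, the quantity $8Qm_\nu$ equals

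- $-2^i$ for a digit of place value $2^i$;
- $2r_1$ and $2r_2$ for the two signs;
- a common constant plus the corresponding value of $\xi_{t+1}$ for the patterns of $G$.

Reverse the second and fourth patterns of $G$. The main terms from $G$ and the signs then sum to $2W$, where $W=D+1+r_1+r_2<Q$. At each place where the binary digit of $W$ is $0$, reverse one of the two digit patterns. The digits then contribute $-2W$.

Consequently $8Q|\sum_\nu m_\nu|\le24s(t+1)/D$, and the last term of $u+h$ is at most $0.12(1-b)/(8Q)$ in absolute value. By Eq. (11), $F(\Phi_t)=\Phi_{t+1}$ for $t<t_1$. These states are distinct by Lemma 1(a), and $D\ge2^{(s-7)/4}$. ∎

### D. Arbitrary firing rate

For $f\ne1/2$ the patterns are biased and cannot serve directly as digits. However, all types of one size $k$ are equally likely, and among them $K(A,A')$ is $(1-b)|A\cap A'|$ plus a constant. We therefore place the counter among the types of size $k$.

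**Theorem 3.** *There is an absolute constant $k_0$ such that the following holds for $k_0\le k\le(s+1)/2$, $0<f\le1/2$ and $0\le b<1$. For some initial state and every $h$ in some interval, the states*

$$\Phi^t,\qquad 0\le t\le\sqrt{1-b}\;2^{ck}/s,$$

*are distinct and satisfy $\gamma^{(s,k+1)}\subseteq\Phi^t\subseteq\gamma^{(s,k)}$. The interval depends on $s,k,f,b$. The states themselves do not depend on $f$ or $b$.*

With $k=\lfloor(s+1)/2\rfloor$, this theorem and Theorem 1(iii) show that the longest convergence time is $2^{\Theta(s)}$ for fixed $b<1$ and fixed rational $f$.

We first define the states. Put $\rho=1/200$ and $r_1=r_2=0$. Suppose that $n$ and an integer $j\ge2$ satisfy

$$4L\le k-j\le\rho(s-j),\qquad \binom{s-1}{k-1}\ge7j\binom{s-j}{k-j}.\tag{12}$$

Partition the patterns into sets

$$Z_1,\ G_1,\ Z_2,\ G_2,\ \dots,\ G_L,\ Z_{L+1},\ R,$$

where $|Z_1|=j$, the other $Z_a$ are singletons, and $|G_a|=4$. A type $A$ of size $k$ is tested on $Z_1,G_1,\dots,Z_{L+1}$ in this order, until it is accepted or rejected.

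- At $Z_a$, it passes if $Z_a\subseteq A$ and is accepted otherwise.
- At $G_a$, it is rejected, passes, or is accepted according as $|A\cap G_a|$ is $0$, $1$, or at least $2$.

The *core* $\mathcal C$ consists of the types that pass every test. A core type chooses one element of each $G_a$, and all combinations of choices occur equally often. Let the choice in $G_a$ determine $c_a$, with two elements for each value when $a<L$. Define

$$\Phi_t=\gamma^{(s,k+1)}\cup\{\text{accepted types}\}\cup\{A\in\mathcal C:\psi_t=1\}.\tag{13}$$

Let $p_k=f^k(1-f)^{s-k}$. Multiply $u$, $m$ and $-h$ by $f(1-f)/p_k$, and call the results $v$, $\tilde m$ and $\theta$. Then $A$ fires when $v(A)\ge\theta$, and each firing type $A'$ of size $k$ contributes $K(A,A')$ to $v(A)$.

Let $\omega_a$ be the number of types of size $k$ that pass every test up to and including $Z_a$. Thus $\omega_1=\binom{s-j}{k-j}$ and $\omega_{L+1}=|\mathcal C|$. Let $\bar K$ be the mean of $K$ on $\mathcal C\times\mathcal C$, and put

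$$\Lambda=\frac{(1-b)|\mathcal C|}{8Q},\qquad \Gamma=\frac{8\bar K}{1-b}.$$

**Lemma 2.** *Let $0\le t\le D/2$, and let $v$ be the rescaled potential of $\Phi_t$.*

*(a) There is a number $v_*$, independent of $t$, such that on the core*

$$v=v_*+\Lambda\big(\ell_{t+1}+e_t+\Gamma t^2/D^2\big).\tag{14}$$

*The range of $v$ on the core is at most $(1-b)|\mathcal C|/2$.*

*(b) A type outside the core has $v\ge\max_{\mathcal C}v$ if it belongs to $\Phi_t$, and $v\le\min_{\mathcal C}v$ otherwise.*

*(c) A type rejected at $G_a$ has $v\ge\max_{\mathcal C}v-\omega_a$. The range of $v$ on all types of size $k$ is at most $(j+1)\omega_1$.*

*Proof.* (a) Permutations within the sets $G_a$ and $R$ act transitively on $\mathcal C$ and preserve $\Phi_t\setminus\mathcal C$, which does not depend on $t$. That part of the state therefore contributes a constant.

For $A\in\mathcal C$, the mean of $K(A,A')$ over the core types $A'$ with prescribed choices is

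$$\bar K+(1-b)\sum_a\big(1[A\cap G_a=A'\cap G_a]-\tfrac14\big).$$

Hence $\Phi_t\cap\mathcal C$ contributes

$$|\mathcal C|\bar K\,\mathrm E\psi_t+\tfrac14(1-b)|\mathcal C|\sum_a\big(\mathrm E[\psi_t|c_a]-\mathrm E\psi_t\big).$$

Lemma 1(a) and Eq. (9) now give Eq. (14). The range is at most $\Lambda(2Q+4D+24L)\le4Q\Lambda$.

(b), (c) Among the types that have passed an initial run of tests, the untested part is a uniform subset of fixed size. Its density is at most $\rho$. This holds after $Z_1$ by Eq. (12), and each later test uses one member of the type and at most four patterns. Conditioning on the presence of a further pattern only lowers the density.

Let $\rho_a$ be the density after $Z_a$. Give $Z_a$ the *scale* $\omega_a$, and $G_a$ the scale $\rho_a\omega_a$. Since $\omega_{a+1}\le4\rho\rho_a\omega_a$, each scale is at most $1/50$ of the preceding one. The last scale is $|\mathcal C|$.

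Fix $\nu_0\in R$ and put $I_\nu=\tilde m_\nu-\tilde m_{\nu_0}$, which vanishes on $R$. Call a type of size $k$ *silent* if it is not in $\Phi_t$. Then $I_\nu$ is the number of silent types containing $\nu_0$ minus the number containing $\nu$. Types rejected before the test containing $\nu$ cancel in this difference, by the exchange of $\nu$ and $\nu_0$. We count only the remaining types, and write $\sigma$ for the scale of that test.

Suppose $\nu\in Z_a$. Then $-I_\nu$ counts the silent types that pass $Z_a$ and omit $\nu_0$. For $a\le L$ these include the types missing $G_a\cup\{\nu_0\}$, a fraction at least $1-5\rho$ of $\omega_a$. For $a=L+1$ the fraction is at least $1-\mathrm E\psi_t-\rho\ge0.85$.

Suppose $\nu\in G_a$. The silent types containing $\nu_0$ number between $(1-4\rho)\sigma$ and $\sigma$. A silent type containing $\nu$ must also contain $Z_{a+1}$, so there are at most $\rho\sigma$ of them. We have shown that

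$$-\sigma\le I_\nu\le-0.85\sigma\quad(\nu\in Z_a),\qquad 0.975\sigma\le I_\nu\le\sigma\quad(\nu\in G_a).\tag{15}$$

In particular, $\sum_\nu|I_\nu|\le(j+1)\omega_1$. With $w=(B\tilde m)_{\nu_0}$, Eq. (4) gives

$$v(A)-v(A')=w(|A|-|A'|)+(1-b)\sum_\nu I_\nu\big(1_A(\nu)-1_{A'}(\nu)\big).\tag{16}$$

This proves the second claim of (c).

Let $A$ have size $k$ and stop at a test of scale $\sigma$. Choose $A'\in\mathcal C$ that agrees with $A$ on all earlier tests. By Eq. (15), the stopping test contributes at least $0.85\sigma$ to the sum in Eq. (16) if $A$ is accepted. It contributes between $-\sigma$ and $-0.975\sigma$ if $A$ is rejected. All later tests together contribute at most $4\sigma/49<0.1\sigma$ in absolute value.

Thus $v(A)-v(A')$ has the required sign and magnitude at least $\frac34(1-b)|\mathcal C|$, which exceeds the range of $v$ on the core. This proves (b) for size $k$. A type rejected at $G_a$ lies at most $1.1\rho_a\omega_a+|\mathcal C|/2\le\omega_a$ below $\max_{\mathcal C}v$, which completes (c).

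Finally, at most $\omega_1$ types are silent, so Eq. (12) gives

$$\tilde m_{\nu_0}\ge(1-f)\binom{s-1}{k-1}-\omega_1\ge2(j+1)\omega_1.$$

All overlaps are therefore positive, and $w\ge\tilde m_{\nu_0}\ge2\sum_\nu|I_\nu|$. Equation (16) proves (b) for $|A|\ne k$. ∎

*Proof of Theorem 3.* Choose any threshold with $|\theta-v_*|\le\Lambda/8$, and put

$$t_1=\big\lfloor\sqrt{1-b}\,D/(100s)\big\rfloor.$$

For $t<t_1$, both $|e_t|$ and $|\Gamma|t^2/D^2$ are at most $1/8$. Also $|\ell_{t+1}|\ge1/2$, and $\ell_{t+1}$ takes both signs. Lemma 2(a) and (b) therefore give

$$F(\Phi_t)=\Phi_{t+1},\qquad |v(A)-\theta|\ge\Lambda/8\ \text{ for all }A\qquad(t<t_1).\tag{17}$$

The states are distinct by Lemma 1(a).

It remains to satisfy Eq. (12). Take $j=k-\lfloor k/200\rfloor$ and the largest odd $n$ with $4L\le k-j$. For large $k$ we have $s-j\ge k$, and the ratio of the two binomial coefficients is at least $2^{j-1}\ge7j$. Finally, $n=k/1600-O(1)$. ∎

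### E. OR mixed state

The changes of state in Theorem 3 are very small, so one might regard the network as having converged for practical purposes. We next show that, with sparse coding, they can lead to a completely different state.

**Theorem 4.** *Let $0<b<1$, let $s$ be sufficiently large in terms of $b$, and put $k=\lfloor s/200\rfloor$. For every $0<f\le1/(2s)$, there are an initial state and an interval of thresholds for which*

$$M^{(s,k)}\ge0.9999\quad\text{and}\quad M^{(s,1)}\le2^{-s}\qquad\text{at all times }t\le2^{c\sqrt b\,s},$$

*whereas $\Phi^t=\gamma^{(s,1)}$ at all times $t\ge2^{s+1}$.*

*Proof.* Use the states (13) with $j=2$ and the largest odd $n$ for which $L\le\sqrt b\,k/25$. Then Eq. (12) holds. Take $\Phi^0=\Phi_0$ and $|\theta-v_*|\le\Lambda/8$.

*The plateau.* Equation (17) holds, with $t_1\ge2^{c\sqrt b\,s}$ for large $s$. Up to that time,

$$M^{(s,k)}\ge1-\omega_1\Big/\binom sk\ge1-\rho^2,\qquad M^{(s,1)}\le\binom skf^{k-1}\le\frac s{k!}\le2^{-s}.$$

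*Monotonicity.* We have $sf\le1/2$ and, for large $s$, $f\le b/16$. For nonempty $A,A'$, Eq. (5) gives

$$K(A,A')\ge(b/4-2f)|A||A'|\ge b|A||A'|/8,\qquad K(\emptyset,A')<0.\tag{18}$$

Some core type does not fire at the first step, although its potential is positive. Hence $\theta>0$. It follows that $F$ maps subfamilies of $\gamma^{(s,1)}$ to subfamilies of $\gamma^{(s,1)}$ and preserves inclusion among them. We therefore need only lower bounds on the trajectory.

*The counter raises the potential.* By Eq. (18), $\Gamma\ge bk^2\ge625L^2$. For $z=t/D\le1/2$,

$$e_t+\Gamma z^2\ge625L^2z^2-12Lz-12L/D\ge-\tfrac18.$$

Lemma 2 then gives $F(\Phi_t)\supseteq\Phi_{t+1}$, and by induction $\Phi^\tau\supseteq\Phi_\tau$ at time $\tau=D/2$. At this time $e_\tau+\Gamma/4\ge2$. Since $\ell_{\tau+1}\ge\ell_\tau-1$, we obtain

$$v_{\Phi_\tau}-\theta\ge\Lambda(\ell_\tau+\tfrac12)\quad\text{on }\mathcal C.\tag{19}$$

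Together with Lemma 2(b), this shows that $F(\Phi_\tau)\supseteq\Phi_\tau$. The iterates of $\Phi_\tau$ thus increase, and within $2^s$ steps they reach an equilibrium state $\Psi$. As $\tau\le2^s$, it suffices to show that $\Psi=\gamma^{(s,1)}$.

*All types of size $k$ fire.* Let $Y$ be the number of types of size $k$ in $\Psi\setminus\Phi_\tau$, and put $y=bk^2Y/8$. We may assume $bk^2\ge10^8$. By Eq. (18), $v_\Psi\ge v_{\Phi_\tau}+y$ on types of size $k$.

By Eq. (19), $\Psi\setminus\Phi_\tau$ contains the core types with $\ell_\tau=-\frac12-i$ for every integer $0\le i\le y/\Lambda$. For each $i<Q/4$ there are at least $|\mathcal C|/(8Q)\ge\Lambda$ such types, by Lemma 1(c). Hence either $Y>y$ or $Y\ge|\mathcal C|/32$. The first is impossible, so $Y\ge\omega_{L+1}/32$.

With the present parameters, all the densities in the proof of Lemma 2 are at least $1/500$. Therefore $\omega_{a+1}\ge4(1-3\rho)\omega_a/500^2\ge10^{-5}\omega_a$.

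Suppose that $Y\ge\omega_{a+1}/32$. Then $y\ge\omega_a$. Since $\theta\le\max_{\mathcal C}v_{\Phi_\tau}$, Lemma 2(a) and (c) show that $\Psi$ contains the whole core and every type rejected at $G_a$. There are at least $(1-4\rho)\omega_a$ of the latter, so $Y\ge\omega_a/32$. Induction from $a=L$ down to $a=1$ gives $\Psi\supseteq\gamma^{(s,k)}$.

*Descent to the OR mixed state.* Let $\lambda=1+(s-1)b$. In the state $\gamma^{(s,i)}$, a type of size $i-1$ has potential

$$g_i=\lambda\,m^{(s,i)}(i-1-sf),$$

and larger types have larger potentials. We first show that $-h\le g_k$.

The state $\Phi_0$ omits at least $(1-4\rho)\omega_1\ge10^{-5}\binom sk$ types of size $k$. Each omission lowers $\sum_\nu\tilde m_\nu$ by $k-sf\ge k/2$. For $\gamma^{(s,k)}$ this sum is $(1-f)k\binom sk$. The mean of $u_{\Phi_0}$ over the types of size $k$ is $\lambda(k/s-f)\sum_\nu m_\nu$, and so it is at most

$$\lambda m^{(s,k)}(k-sf)(1-5\cdot10^{-6}).$$

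By Lemma 2(c) and Eq. (12), the range of $u_{\Phi_0}$ on these types is at most $m^{(s,k)}$. One of them fires at the first step, so for large $s$

$$-h\le\lambda m^{(s,k)}\big[(k-sf)(1-5\cdot10^{-6})+1\big]\le g_k.$$

For $2\le i<k$,

$$\frac{g_{i+1}}{g_i}=\frac{(s-i)f}{i(1-f)}\cdot\frac{i-sf}{i-1-sf}\le\frac3{2i}<1.$$

Hence $-h\le g_i$, and $F(\gamma^{(s,i)})\supseteq\gamma^{(s,i-1)}$, for $2\le i\le k$. Since $\Psi$ is an equilibrium state containing $\gamma^{(s,k)}$, it equals $\gamma^{(s,1)}$. ∎

### F. Finite networks with cross-talk noise

We now return to Eq. (1). For a state $\Phi^t$, let $y^t\in\{0,1\}^N$ indicate the neurons whose types belong to $\Phi^t$. Distances between network states are Hamming distances.

We use the following bound [15, Theorem 4.4.5]. If an $n_1\times n_2$ matrix has independent centered entries of sub-Gaussian norm $O(1)$, then its operator norm is $O(\sqrt{n_1}+\sqrt{n_2}+z)$ with probability at least $1-2e^{-z^2}$.

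**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let a trajectory of Eq. (6) satisfy $|u_{\Phi^t}(A)+h|\ge\kappa$ for all $A$ and all $t<t_1$. Suppose that*

$$0<\delta<\tfrac1{10},\qquad C_0s^2\delta\log(1/\delta)\le\kappa f(1-f),\qquad 1\le P\le\delta^2N/s.$$

*Then, with probability at least $1-C_0st_1e^{-\delta^2N}$, Eq. (1) maps every network state within $5\delta N$ of $y^t$ to a state within $\delta N$ of $y^{t+1}$, for all $t<t_1$.*

*Proof.* Let $\Xi$ be the $N\times s(P-1)$ matrix with entries $\eta_i^{\mu\nu}-f$, $\mu\ge2$. It is independent of the $y^t$. Write $\Xi_S$ for its restriction to a set $S$ of rows. The following three statements hold with the stated probability.

- $\|\Xi_S\|=O(\sqrt{\delta N\log(1/\delta)})$ for all $|S|\le5\delta N$. This follows from the cited bound with $z^2=6\delta N\log(1/\delta)$ and a union bound over $S$.
- $\|\Xi^{\mathsf T}y^t\|=O(\delta N)$ for all $t<t_1$. This follows from the same bound applied to the column $\Xi^{\mathsf T}y^t/\sqrt N$, with $z^2=\delta^2N$.
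- Each overlap of $y^t$ with the first group is within $\delta/(f(1-f))$ of its value for $\Phi^t$. This follows from Hoeffding's inequality.

Let $x$ be within $5\delta N$ of $y^t$. The first two statements give $\|\Xi^{\mathsf T}x\|=O(\delta N\sqrt{\log(1/\delta)})$. The cross-talk vector is $\Xi(I\otimes B)\Xi^{\mathsf T}x/(Nf(1-f))$, and $\|B\|\le s$. On any set of $\lceil\delta N\rceil$ neurons its root mean square is therefore

$$O\!\left(\frac{s\,\delta\log(1/\delta)}{f(1-f)}\right).$$

At most $\delta N$ neurons can exceed this bound.

The signal from the first group differs from $u_{\Phi^t}$ by at most $6s^2\delta/(f(1-f))$. Omitting the self-coupling changes a potential by at most $Ps^2/(Nf(1-f))$. For large $C_0$ the three errors sum to less than $\kappa$ at all but $\delta N$ neurons. ∎

By *rate control* we mean that at each step the neurons with the largest potentials fire, in the same number as in the initial state, with ties broken arbitrarily. This is the threshold adjustment of [6], with the initial firing rate as its target.

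**Theorem 5.** *(i) Fix $s,f,b,h$ and a trajectory constructed in Theorem 2, 3 or 4, excluding finitely many values of $h$ in Theorem 4. For every $\delta>0$ there is $\alpha_0>0$ such that, if $1\le P\le\alpha_0N$, the network started at $y^0$ stays within $\delta N$ of $y^t$ with probability tending to one as $N\to\infty$. This holds throughout the constructed transient for Theorems 2 and 3, and at all times for Theorem 4.*

*(ii) Fix $f\in(0,1/2]$ and $b\in[0,1)$. There is $C_1=C_1(f,b)$ such that the following holds if $s\ge C_1$, $N\ge2^{2C_1s}$ and $1\le P\le2^{-C_1s}N$. With probability at least $1-e^{-\sqrt N}$, there is an initial state from which the network changes at each of the first $2^{cs}$ steps. This is true both at a suitable constant threshold and under rate control.*

*Proof.* (i) The transients of Theorems 2 and 3 have a positive margin $\kappa$, so Lemma 3 applies after decreasing $\delta$ if necessary. In Theorem 4, exclude the finitely many values $h=-u_\Phi(A)$. Apply the lemma to the whole trajectory, including one step from $\gamma^{(s,1)}$ to itself. That step covers all later times.

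(ii) Take the trajectory of Theorem 3 with $k=\lfloor(s+1)/2\rfloor$, and keep only the times $t\le Q^{1/4}$. Put $\delta=p_k|\mathcal C|Q^{-3/2}$, so that $(f/4)^s\le\delta\le Q^{-3/2}$. By Eq. (17) we may take

$$\kappa f(1-f)=p_k\Lambda/8=(1-b)\delta\sqrt Q/64.$$

Since $Q$ is exponential in $s$, the hypotheses of Lemma 3 hold for large $C_1$, and $\delta^2N\ge s\sqrt N$.

By Lemma 1(c), consecutive states differ on types of total probability at least $\delta\sqrt Q/8$. By Lemma 1(a), the firing rate varies by at most $\delta/2$. By Hoeffding's inequality we may thus also assume that consecutive $y^t$ are more than $10\delta N$ apart, and that their numbers of firing neurons stay within $2.5\delta N$ of the initial number. The total failure probability is at most $e^{-\sqrt N}$.

At the constant threshold, the network stays within $\delta N$ of $y^t$. Under rate control, suppose that it is within $5\delta N$ of $y^t$. The constant-threshold output would be within $\delta N$ of $y^{t+1}$, so its number of firing neurons would miss the target by at most $3.5\delta N$. The firing sets of the two outputs are nested. Hence the rate-controlled output is within $4.5\delta N$ of $y^{t+1}$, and the induction continues. In both cases consecutive network states are different. ∎

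In particular, for fixed $f$ and $b<1$, a single group of $s=\lfloor(\log_2N)/(2C_1)\rfloor$ random patterns gives transients of length $N^{\Omega(1)}$ with probability tending to one.

## IV. Conclusion

We asked whether the equilibrium results for structural learning can be strengthened to a guarantee of fast convergence from every cue at every threshold. For $0\le b\le1$ and fixed $f\le1/2$, the limiting dynamics has a bound polynomial in $s$ only at $b=1$, where the individual memory patterns are lost. For every smaller $b$ the worst-case time is at least exponential, and it is $2^{\Theta(s)}$ for rational $f$. With $0<b<1$ and sparse coding, the network can appear to have recalled one mixed state for exponentially many steps and still end in the OR mixed state.

These are worst-case results for large $s$. The initial states are specially constructed, and the loading rates that we allow are very small. The thresholds in Theorems 3 and 4 lie in narrow intervals, unlike those in Theorem 2. It remains open whether such tuning is necessary for sparse patterns, and whether an upper bound $2^{O(s)}$ holds uniformly as $f\to0$. At $f=1/2$, our bounds place the growth rate of $\log_2T$ per pattern between $1/4$ and $2$, and we do not know its exact value.
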